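\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\Add}{\textsc{Add}}
\newcommand{\Remove}{\textsc{Remove}}
\newcommand{\Swap}{\textsc{Swap}}
\newcommand{\Op}{\textsc{Op}}
\newcommand{\cash}{\mathrm{cash}}
\newcommand{\debt}{\mathrm{debt}}

\title{Robustness Levels of Proportional Multiwinner Voting Rules,\\
With and Without Pareto Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Under standard proportional rules, such as PAV and Phragm\'en, one changed
  approval can replace all $k$ members of the winning committee. We ask
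  whether proportionality forces this, and we show that it does not, provided
  that a rule may output ties. We give an anonymous and neutral rule that
  satisfies PJR+ and, in elections with $n>k^2$ voters, has robustness
  level~$1$: after an approval is added, removed, or swapped, each winning
  committee needs at most one replacement to win again. For arbitrary $n$, the
  level of this rule is at most $1+\min\{k^2/n,\,2\sqrt{k}\}$. In contrast,
  for $n>k^2$, every Pareto-efficient rule that satisfies justified
  representation has level $k-O(1)$, with or without ties. Thus, in large
  electorates, any two of robustness, proportionality, and efficiency can be
  combined, but not all three.
\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, the voters mark the candidates
that they support and a voting rule selects a committee of $k$ candidates.
Ballots get corrected during recounts, and on online platforms voters keep
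editing them. It is hard to accept that one such correction should dismiss
the entire committee. Bredereck et al.~\cite{bredereck} measured this risk by
the \emph{robustness level} of a rule, that is, by the number of members of a
winning committee that may have to be replaced after a minimal change to one
vote. Faliszewski, Gawron, and Kusek~\cite{fgk} determined the levels of seven
approval-based rules. Approval Voting (AV), which ignores minorities, has
level~$1$. All five of their rules that aim at proportionality or diversity,
including Proportional Approval Voting (PAV) and Phragm\'en's sequential rule,
have level~$k$, the worst possible.

\subsection{Robustness and Proportionality}

Faliszewski et al.\ point out this pattern, but results on particular rules
cannot tell us what causes it. We therefore ask: \emph{What is the smallest
robustness level that a proportional rule can have?} We measure
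proportionality by justified representation (JR) in our lower bounds, and by
the much stronger axiom PJR+ in our upper bounds.

The definition of the robustness level allows for ties. It requires that each
committee that wins before the change be close to some committee that wins
after it. So declaring more winners gives a rule more ways to respond to a
change, but also more committees for which a response is needed. A rule of
level~$1$ must be able to follow an arbitrarily long sequence of corrections,
with at most one replacement at each step, and without ever postponing the
claim of an underrepresented group.

\subsection{Our Results}

The answer depends on whether the rule has to be Pareto efficient; see
Table~\ref{tab:results}. Throughout, $n$ is the number of voters.

\begin{table}[t]
  \centering
  \caption{Robustness levels, with ties allowed. Each entry holds separately
  for adding, for removing, and for swapping an approval. The levels in the
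  first three rows follow from the work of Faliszewski et al.~\cite{fgk}
  (their examples have $k^2+1$ voters, and empty votes can be appended).
  The other rows are due to this paper.}
  \label{tab:results}
  \smallskip
  \begin{tabular}{l|cc|cc}
    \toprule
    rule & proportionality & efficiency & level if $n>k^2$ & level for any $n$\\
    \midrule
    AV & fails JR & Pareto & $1$ & $1$\\
    PAV & PJR+ & Pareto & $k$ & $\le k$\\
    Phragm\'en & PJR+ & --- & $k$ & $\le k$\\
    \midrule
    Credit & PJR+ & --- & $1$ & $\le 1+\min\{k^2/n,2\sqrt k\}$\\
    Credit$^*$ & PJR+ & local & $\le 3$ & $\le 3+\min\{k^2/n,2\sqrt k\}$\\
    every rule with & JR & Pareto & $\ge k-O(1)$ & $\ge k-O(1+k^2/n)$\\
    \bottomrule
  \end{tabular}
\end{table}

Our first main result is an anonymous and neutral PJR+ rule, called Credit,
that is as robust as AV whenever $n>k^2$ (Corollary~\ref{cor:credit}). In this
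range, one replacement suffices even if a voter rewrites the whole ballot.
For all $n$, the level of Credit is at most $1+\min\{k^2/n,2\sqrt k\}$. The
rule lets the voters buy candidates, but it tolerates a limited amount of
underpayment. It makes heavy use of ties, and the committee of Phragm\'en is
always among its winners. Hence one can elect a committee with Phragm\'en's
rule and then maintain PJR+ under corrections, in polynomial time per
correction and within the above bounds.

Our second main result is that Pareto efficiency rules this out. For $n>k^2$,
every Pareto-efficient JR rule has level $k-O(1)$ for each of the three
operations (Theorem~\ref{thm:pareto}). Consequently, PAV is within an additive
constant of the most robust rule that is proportional and efficient. The
bound degrades only by $O(\varepsilon k)$ if JR is relaxed by a factor of
$1+\varepsilon$. On the other hand, excluding Pareto improvements that
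exchange a single candidate raises our upper bounds by just two
(Proposition~\ref{prop:local}).

Finally, the threshold $k^2$ is optimal up to a factor of $8$ among the JR
rules that, like Credit, accept all the committees that arise from purchases
without underpayment (Theorem~\ref{thm:threshold}). The same theorem shows
that the worst-case level of Credit lies between $\Omega(k^{1/3})$ and
$2\sqrt{k}+1$, so it is neither $1$ nor $k$. We do not determine the best
level of an unrestricted JR rule for $n\le k^2$.

\subsection{Related Work}

Apart from the two papers above, the closest works concern proportional
committees in changing elections. Kraiczy and Elkind~\cite{kraiczy} showed
that the outcome of a local-search variant of PAV remains proportional after
small changes to the electorate. Kehne et al.~\cite{kehne} observe that local
search maintains the axiom EJR+ with $O(k^2\log k/n)$ replacements per changed
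vote in the amortized sense, and they design randomized rules that make few
replacements in expectation. EJR+ is stronger than PJR+. However, amortized
and expected bounds permit occasional steps that replace the whole committee,
so they do not bound the robustness level. To the best of our knowledge, no
rule satisfying JR was known to have level $o(k)$ for all three operations.

Dong and Peters~\cite{dongpeters} let candidates arrive and depart. For PJR+,
they obtain one replacement per arrival, and an amortized bound if departures
are allowed too. The first half of our Proposition~\ref{prop:nodebt} is the
counterpart of their result on arrivals. Certifying proportionality by
payments is a standard technique~\cite{petersskowron,cevallos,brillpeters}.
Spreading repairs over many updates is also a familiar idea, for example in
dynamic matching~\cite{solomon}, where it costs a little in the approximation
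ratio. Here we lose nothing, either in the axiom or in the number of seats.

Dong et al.~\cite{dfps} study paths of committees within one fixed election.
They show that a JR committee can be far from all the other ones, whereas JR
committees with an affordable JR subcommittee are connected by single
replacements. Our Lemma~\ref{lem:work} is similar in spirit to the latter
result, and the proof of Theorem~\ref{thm:threshold} adapts the election that
they use for the former. Becker et al.~\cite{becker}, answering a question of
Sch\"unke~\cite{schuenke}, found an election whose Pareto-efficient committees
are not connected by single replacements. Neither kind of disconnectedness
bounds robustness levels from below, because a rule may avoid the problematic
committees. Indeed, Credit and AV show that it can be done for each of the two
properties alone.

\section{Preliminaries}

We write $[t]$ for $\{1,\dots,t\}$. For background on approval-based rules,
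and for the definitions of AV and PAV, see the book of Lackner and
Skowron~\cite{book}.

\subsection{Elections and Axioms}

An election $E=(C,V)$ has a set $C$ of candidates and a collection $V$ of $n$
voters. Voter $v$ approves a possibly empty set $A(v)\subseteq C$, and $V(c)$
is the set of \emph{supporters} of candidate $c$. Given $k\le|C|$, a committee
is a size-$k$ subset of $C$, and a rule $\R$ returns a nonempty family
$\R(E,k)$ of winning committees. A rule is anonymous and neutral if it does
not depend on the names of the voters and of the candidates. We call $q=n/k$
the \emph{quota}. The utility of voter $v$ for committee $W$ is
$|A(v)\cap W|$, and $v$ is \emph{represented} if it is positive.

We consider the following properties of a committee $W$. A rule has a
property if all its winning committees do.
\begin{description}
\item[JR~\cite{aziz}.] For $\alpha\ge1$, committee $W$ satisfies $\alpha$-JR
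  if no candidate has $\alpha q$ or more unrepresented supporters. JR means
  $1$-JR.
\item[PJR+~\cite{brillpeters}.] For every positive integer $j$ and every
  group $N$ of at least $jq$ voters who all approve some candidate
  $c\notin W$, we have $|W\cap\bigcup_{v\in N}A(v)|\ge j$. This implies JR.
\item[Efficiency.] $W$ is \emph{Pareto efficient} if no committee gives each
  voter at least the same utility and some voter a higher one. It is
  \emph{locally efficient} if there are no $c\in W$ and $d\notin W$ with
  $V(c)\subsetneq V(d)$.
\end{description}

\subsection{Robustness Notions}

The operations \Add{} and \Remove{} insert and delete one approval, and
\Swap{} transfers one voter's approval from one candidate to another. We use
the definition of Faliszewski et al.~\cite{fgk}, but we keep track of the
number of voters. Their level is the maximum of ours over all $n$.

\begin{definition}
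  Let \Op{} be \Add, \Remove, or \Swap. The \emph{\Op-level} of a rule $\R$
  for $(n,k)$ is the least $\ell$ with the following property. If $E$ has $n$
  voters, $E'$ results from $E$ by one \Op{} operation, and $W\in\R(E,k)$,
  then some $W'\in\R(E',k)$ has $|W'\setminus W|\le\ell$.
\end{definition}

A JR rule cannot have level $0$. Indeed, for each operation type there is an
election from which we can reach every election where all the voters approve
the same single candidate, and no committee satisfies JR in all of these if
$|C|>k$.

\subsection{Ledgers}

We give each voter one unit of money and we let each candidate cost $q$.

\begin{definition}
  A \emph{ledger} consists of a set $S\subseteq C$ of \emph{members} and of
  payments $p(v,c)\ge0$, for $v\in V$ and $c\in S$, such that voters pay only
  for candidates that they approve, and all the values
  \[
    \cash(v)=1-\sum_{c\in S}p(v,c),\qquad \debt(c)=q-\sum_{v\in V}p(v,c)
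  \]
  are nonnegative. A member with positive debt is a \emph{debtor}, and the
  other members are \emph{fully paid}. A nonmember is \emph{affordable} if its
  supporters have total cash at least $q$. The ledger is \emph{closed} if no
  nonmember is affordable.
\end{definition}

A ledger may have more than $k$ members, but at most $k$ of them are fully
paid, since there are only $kq$ units of money. To \emph{drop} a member means
to delete it from $S$ and to refund its payments. A committee $W$
\emph{contains} a ledger if $S\subseteq W$. The usual proof that payments
certify PJR+~\cite{petersskowron,brillpeters} is not affected by debts.

\begin{lemma}\label{lem:pjr}
  Each committee that contains a closed ledger satisfies PJR+.
\end{lemma}
\begin{proof}
  Suppose that $N$, $j$, and $c\notin W$ witness a violation. The voters in
  $N$ pay for at most $j-1$ members, so their cash is at least
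  $jq-(j-1)q=q$. Thus $c$ is an affordable nonmember.
\end{proof}

\section{Robust Proportional Rules}

Each rule in this section selects all the committees that contain a closed
ledger whose debts meet a certain condition. These conditions do not refer to
names, and they hold if there are no debtors. A closed ledger without debtors
exists, because we can start from $S=\emptyset$ and buy affordable candidates
for as long as possible, and it has at most $k$ members. So all our rules are
well defined, anonymous, and neutral, and they satisfy PJR+.

To bound their levels, it suffices to count the new members of a ledger.
Indeed, if $S\subseteq W$ and $|S'|\le k$, then there is a committee $W'$ with
$S'\subseteq W'\subseteq S'\cup W$, and it satisfies
\begin{equation}\label{eq:pad}
  |W'\setminus W|\le|S'\setminus S|.
\end{equation}

\subsection{Updating a Ledger}

We need two lemmas. The first one says that, as long as we keep the debtors,
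one purchase is enough to respond to an operation.

\begin{lemma}\label{lem:absorb}
  Consider a closed ledger for $E$, and let $E'$ result from one operation on
  the vote of $v$. Refund to $v$ the payments for the candidates that $v$ no
  longer approves. Then we can make the ledger closed for $E'$ by adding at
  most one fully paid member, without changing any other payments. If
  $n\ge k$, then the same holds for an arbitrary change of the vote of $v$.
\end{lemma}
\begin{proof}
  If nobody is affordable after the refund, then we are done. Otherwise, we
  buy an affordable candidate $d$. If the operation gave a new approval to an
  affordable candidate, then we let $d$ be this candidate. Voter $v$ approves
  $d$ in $E'$, because the votes and the cash of the other voters have not
  changed. We let $v$ pay $\min\{\cash(v),q\}$ for $d$, and the other
  supporters pay the rest.

  In the case of one operation, the refund concerns at most one candidate, so
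  it is at most $q$, and $v$ pays at least the refunded amount. Hence no voter
  has more cash than in the original ledger. Thus a nonmember could be
  affordable only if it gained a supporter. But such a candidate either is
  $d$, or was unaffordable even before we bought $d$.

  In the case of an arbitrary change we have $q\ge1$, so $v$ is left without
  cash. The other voters have their original votes and no more cash than
  originally, so the ledger is closed.
\end{proof}

The second lemma shows how to get rid of a debtor gradually. We let it stay in
the ledger while its supporters move their money to other candidates.

\begin{lemma}\label{lem:work}
  For each member $b$ of a closed ledger, one of the following steps can be
  performed so that the ledger stays closed and the debts of the other members
  do not change:
  \begin{enumerate}
  \item[(a)] dropping $b$,
  \item[(b)] making $b$ fully paid, or
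  \item[(c)] adding one fully paid member, without decreasing the debt of $b$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  If dropping $b$ leaves a closed ledger, then we perform (a). Otherwise, some
  candidate $d\notin S\setminus\{b\}$ satisfies
  \[
    \sum_{v\in V(d)}\bigl(\cash(v)+p(v,b)\bigr)\ge q.
  \]
  If $d=b$, then the supporters of $b$ have enough cash to pay its debt, which
  gives (b). If $d\ne b$, then the supporters of $d$ pay $q$ for $d$, using
  their cash and, where this does not suffice, reducing their payments for
  $b$. This gives (c). In (b) and (c) no voter gains cash and no member
  leaves, so the ledger stays closed.
\end{proof}

\subsection{The NoDebt Rule: Easy Additions, Hard Removals}

The \emph{NoDebt} rule selects the committees that contain a closed ledger
without debtors. These include the committee of Phragm\'en's rule. Under that
rule, voters earn money at unit rate, and a candidate is bought as soon as its
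supporters hold one unit in total. If we take the purchases made up to and
including time $k/n$ and multiply all the amounts by $q$, then we obtain a
closed ledger without debtors.

For rules without ties, the \Add-level equals the \Remove-level~\cite{fgk}.
For NoDebt, they are as far apart as possible.

\begin{proposition}\label{prop:nodebt}
  NoDebt has \Add-level $1$ for all $(n,k)$. If $q$ is an integer and
  $q\ge k$, then its \Remove-level is $k$.
\end{proposition}
\begin{proof}
  Adding an approval causes no refund. So Lemma~\ref{lem:absorb} gives a
  closed ledger without debtors and with at most one new member. It has at
  most $k$ members, and we apply~\eqref{eq:pad}.

  For removals, split the voters into $k$ groups of size $q$, where the $i$-th
  group approves candidate $a_i$. Add a candidate $c$ with exactly $q$
  supporters, at least one from each group, and $k-1$ candidates that nobody
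  approves. The ledger that only buys $c$ is closed, so $c$ wins together with
  the $k-1$ unapproved candidates. Once $c$ loses an approval, it cannot be
  fully paid, and $\{a_1,\dots,a_k\}$ is the only winning committee.
\end{proof}

\subsection{The SmallDebt Rule: Level One in Large Electorates}

In the above example, we should keep $c$ for a while and bring in
$a_1,\dots,a_k$ one at a time. The difficulty is that, in the meantime, other
members lose approvals as well, and we may run out of seats before we have
dealt with their debts. The next rule lets each purchase raise the amount of
debt that we tolerate. This allows us to keep pace with the operations, while
the tolerated amount stays below the price of one seat.

Let $\ell=\lfloor k^2/n\rfloor+1$, and note that $k/\ell<q$. The
\emph{SmallDebt} rule selects the committees that contain a closed ledger
whose members can be split into sets $R$ and $B$ such that $|B|\le1$ and
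\[
  \Phi=\sum_{c\in R}\Bigl(\debt(c)-\frac1\ell\Bigr)\le0 .
\]
For $n>k^2$, this says that after setting aside at most one member, the
average debt is at most~$1$.

\begin{theorem}\label{thm:small}
  For each operation type, SmallDebt has level at most
  $\lfloor k^2/n\rfloor+1$ for $(n,k)$. If $n\ge k$, then the same bound holds
  for arbitrary changes of a single vote.
\end{theorem}
\begin{proof}
  Take a winning committee, together with its ledger and the sets $R$ and $B$.
  After the vote changes, we proceed in three stages.

  First, we apply Lemma~\ref{lem:absorb}, and we put the new member, if there
  is one, into $R$. The refund is at most $1$, so right after the refund we
  have $\Phi\le1$.

  Second, as long as $\Phi>0$, we repeat the following. If $B$ is empty, then
  we move a member with debt greater than $1/\ell$ from $R$ to $B$. Such a
  member exists since $\Phi>0$, and the move decreases $\Phi$. If instead
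  $B=\{b\}$, then we apply Lemma~\ref{lem:work} to $b$. In case (a), the set
  $B$ becomes empty and $\Phi$ does not change. In case (b), we move $b$ to
  $R$. In case (c), we put the new member into $R$.

  After the refund, $\Phi$ never increases. Further, it decreases by exactly
  $1/\ell$ with the purchase in the first stage, and with each step of type
  (b) or (c). So there are at most $\ell$ of these events in total, and we add
  at most $\ell$ members. The second stage terminates, because between these
  events every second iteration drops a member. At its end, the ledger is
  closed and $\Phi\le0$.

  Third, we make sure that there are at most $k$ members. If there are more,
  then $|R|\ge k$. In this case, we keep only the $k$ members of $R$ with the
  smallest debts and we drop everybody else. The average debt of the remaining
  members is at most $1/\ell$, so we still have $\Phi\le0$. If $\Delta$ is
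  their total debt, then the total cash of all the voters is
  \[
    n-(kq-\Delta)=\Delta\le k/\ell<q .
  \]
  Hence nobody is affordable and the ledger is closed. We conclude
  by~\eqref{eq:pad}.
\end{proof}

\subsection{The FewDebtors Rule: Sublinear Level in All Electorates}

If $n$ is small, then it is better to limit the number of debtors than the
amount of debt. Let $\mu=\lceil\sqrt k\rceil$. The \emph{FewDebtors} rule
selects the committees that contain a closed ledger with at most $|S|/\mu$
debtors.

\begin{theorem}\label{thm:few}
  For each operation type and all $(n,k)$, FewDebtors has level at most
  $2\sqrt k+1$.
\end{theorem}
\begin{proof}
  For a ledger with $x$ debtors, let $\Psi=\mu x-|S|$. The ledger of a winning
  committee has $\Psi\le0$ and $x\le k/\mu$. After the operation, we apply
  Lemma~\ref{lem:absorb}. The refund creates at most one debtor, so right
  after it we have $\Psi\le\mu$ and $x\le k/\mu+1$.

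  Next, as long as $\Psi>0$ or $|S|>k$, we apply Lemma~\ref{lem:work} to some
  debtor. Each of the two conditions implies that a debtor exists. No step
  creates a new debtor. Each step either drops a debtor or increases the
  number of fully paid members, which is at most $k$. So the process ends,
  with a closed ledger such that $\Psi\le0$ and $|S|\le k$.

  It remains to count the added members. Each addition, including the one from
  Lemma~\ref{lem:absorb}, decreases $\Psi$ by $1$, and steps (a) and (b) do
  not increase $\Psi$. Suppose that there are more than $\mu$ additions. Right
  after the $\mu$-th one we have $\Psi\le0$ and, as the process continues,
  $|S|\ge k+1$. Since we end with $|S|\le k$, from this moment on we add fewer
  members than we drop. We only drop debtors, so there are at most $k/\mu$
  further additions. Altogether, we add at most $\mu+k/\mu\le2\sqrt k+1$
  members, and we apply~\eqref{eq:pad}.
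\end{proof}

\subsection{The Credit Rule}

Let \emph{Credit} be the rule that uses SmallDebt if $k^2/n\le2\sqrt k$, and
FewDebtors otherwise. Since our operations change neither $n$ nor $k$, we
obtain the following.

\begin{corollary}\label{cor:credit}
  Credit is anonymous and neutral, satisfies PJR+, and selects all the
  committees that NoDebt does. For each operation type, its level for $(n,k)$
  is at most $1+\min\{k^2/n,2\sqrt k\}$. If $n>k^2$, then the level is $1$,
  even for arbitrary changes of a single vote.
\end{corollary}

Our proofs are algorithms. They need polynomially many steps, and if all the
payments are multiples of $1/k$, then we can keep them so. Thus, given a
winning committee and its ledger, we can compute the next committee and its
ledger in polynomial time.

Credit places no restrictions on the seats that its ledger leaves free, so it
may elect a candidate that is plainly worse than an unelected one. This can be
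avoided at little cost. Let Credit$^*$ select those winning committees of
Credit that are locally efficient.

\begin{proposition}\label{prop:local}
  Credit$^*$ always selects some committee. For each operation type and all
  $(n,k)$, its level exceeds that of Credit by at most $2$.
\end{proposition}
\begin{proof}
  Suppose that $W$ wins under Credit, $c\in W$, $d\notin W$, and
  $V(c)\subsetneq V(d)$. Then replacing $c$ with $d$ gives another winning
  committee. This is clear if $c$ is not in the ledger. Otherwise, we redirect
  the payments from $c$ to $d$. The debts stay the same, and $c$ is
  unaffordable because $d$ was. Each such replacement increases the total
  utility, so by repeating them we reach a locally efficient winner.

  Now let $W$ win under Credit$^*$ in $E$, and let $W'$ be a closest winner of
  Credit in the modified election $E'$. We turn $W'$ into a locally efficient
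  winner $W''$ as above, and we follow each seat through the replacements.
  Consider a seat that starts with $c\in W\cap W'$ and ends with $d\notin W$.
  In $E'$, the supporters of $c$ form a proper subset of those of $d$. In $E$
  they do not, as $W$ is locally efficient. So the operation took an approval
  from $c$ or gave one to $d$. There are at most two such seats, and hence
  $|W''\setminus W|\le|W'\setminus W|+2$.
\end{proof}

\section{Lower Bounds on Robustness Levels}

We first show that full Pareto efficiency has a very different effect than
local efficiency. Then we explain the role of the threshold $k^2$.

\subsection{Pareto-Efficient Rules: Almost Complete Replacement}

We use the following consequence of a theorem of Bollob\'as on random regular
graphs.

\begin{lemma}[Bollob\'as~\cite{bollobas}]\label{lem:expander}
  There are constants $h\in(0,1]$ and $r_0$ such that for each $r\ge r_0$
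  there is a simple $4$-regular graph on $[r]$ in which each set
  $I\subseteq[r]$ is joined to its complement by at least
  $h\cdot\min\{|I|,r-|I|\}$ edges.
\end{lemma}

Faliszewski et al.~\cite{fgk} show that PAV has level $k$ by placing the
voters on a grid, with one candidate for each row and one for each column. We
keep only those cells of the grid that correspond to the above graph, and we
add many further candidates. These force every JR committee to partition the
voters almost exactly. Yet Pareto efficiency, applied to a single special
voter, prevents the committee from using more than a few of them. Only two
options remain: almost all the rows, or almost all the columns.

\begin{theorem}\label{thm:pareto}
  There is an absolute constant $\gamma$ with the following property. Let
  $\varepsilon\ge0$, and let $\R$ be a Pareto-efficient rule that satisfies
  $(1+\varepsilon)$-JR. Then for each operation type and all $(n,k)$, the
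  level of $\R$ is at least
  \[
    k-\gamma\,\bigl(1+\varepsilon k+k^2/n\bigr).
  \]
  In particular, if $n>k^2$, then each Pareto-efficient JR rule has level at
  least $k-2\gamma$.
\end{theorem}

\begin{proof}
  We start by fixing the parameters. Let
  \[
    w=\Bigl\lceil\frac{(1+\varepsilon)n}{5k}\Bigr\rceil,\qquad
    r=\Bigl\lfloor\frac{n-1}{5w}\Bigr\rfloor,\qquad f=k-r .
  \]
  Since $5w\ge n/k$, we have $f\ge1$. Further,
  $r\ge\frac{n}{5w}-1\ge\frac{k}{1+\varepsilon+5k/n}-1$, and so
  $f\le1+\varepsilon k+5k^2/n$. Thus it suffices to show that the level is at
  least $k-\gamma_0f$ for an absolute constant $\gamma_0$. With $h$ and $r_0$
  from Lemma~\ref{lem:expander}, we set
  \[
    g=5f+5,\qquad t=\Bigl\lceil\frac{17g}{h}\Bigr\rceil,\qquad
    \beta(z)=\frac{4z+6g}{h},\qquad \delta=f+(t+2g)+\beta(t+2g).
  \]
  The ratio $\delta/f$ is bounded by an absolute constant, so we can choose
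  $\gamma_0\ge r_0+1$ such that $\gamma_0f\ge2\delta$. If $k\le\gamma_0f$,
  then there is nothing to prove. Otherwise, we have $k>2\delta$, $r\ge r_0$,
  and $r\ge t+2g$.

  \medskip\noindent\emph{The Elections.}\quad
  Let $\Gamma$ be the graph from Lemma~\ref{lem:expander}. A \emph{cell} is an
  ordered pair $(i,j)\in[r]\times[r]$ such that $i=j$ or $\{i,j\}$ is an edge
  of $\Gamma$. There are $5r$ cells, and we assign $w$ voters to each of them.
  At least one voter remains. We call one of the remaining voters $v^*$, and
  the others approve nobody. The candidates are as follows:
  \begin{enumerate}
  \item The row candidates $X=\{x_1,\dots,x_r\}$ and the column candidates
    $Y=\{y_1,\dots,y_r\}$. The voters of cell $(i,j)$ approve $x_i$ and $y_j$.
  \item For each set of five cells, $k$ \emph{filler} candidates, approved by
    exactly the voters of these cells.
  \item The dummy candidates $D=\{d_1,\dots,d_r\}$, whom no cell approves.
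  \end{enumerate}
  Each candidate outside $D$ is approved by exactly five cells. For
  $T\subseteq X\cup Y\cup D$, let $E(T)$ be the election in which $v^*$
  approves $T$.

  \medskip\noindent\emph{Structure of the Winning Committees.}\quad
  Fix $T$ and $W\in\R(E(T),k)$. Let $k'=|W\setminus D|$, and let $u(e)$ be the
  utility that $W$ gives to the voters of cell $e$. Then $\sum_e u(e)=5k'$.
  Any five cells contain at least $(1+\varepsilon)q$ voters and approve a
  common filler, so at most four cells have $u(e)=0$. It follows that
  $5k'\ge5r-4$. Hence $k'\ge r$, and $W$ has at most $f$ dummies. It also
  follows that
  \begin{equation}\label{eq:excess}
    \sum_{e:\,u(e)\ge1}\bigl(u(e)-1\bigr)\le5k-(5r-4)=g-1 .
  \end{equation}
  In particular, $u(e)\le g$ for each cell $e$.

  \begin{lemma}\label{lem:many}
    We have $|W\cap T\cap(X\cup Y)|\ge\max\{|T\cap X|,|T\cap Y|\}-2g$.
  \end{lemma}
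  \begin{proof}
    We build a committee that gives each cell $e$ utility exactly $u(e)$ and
    contains $r-g$ row candidates. Each cell approves one row candidate and
    $g\ge4$, so there is a set $X'\subseteq X$ of size $r-g$ whose members are
    not approved by any cell with $u(e)=0$. Let $u'(e)=u(e)-1$ if $e$ approves
    a member of $X'$, and let $u'(e)=u(e)$ otherwise. Then $0\le u'(e)\le g$
    and $\sum_eu'(e)=5s$, where $s=k'-r+g$. Note that $g\le s\le k$.

    Form a list in which each cell $e$ occupies $u'(e)$ consecutive positions,
    and split it into $s$ parts according to the positions modulo $s$. Since
    $u'(e)\le s$, each part consists of five distinct cells. For each part,
    choose a different filler approved by exactly these five cells. These $s$
    fillers, the set $X'$, and $W\cap D$ form a committee of size $k$. It
    gives the same utility as $W$ to every voter except possibly $v^*$, who
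    gets at least $|T\cap X|-g$.

    As $W$ is Pareto efficient, we have $|W\cap T|\ge|T\cap X|-g$. The same
    argument works for $Y$. Finally, $W$ has at most $f\le g$ dummies.
  \end{proof}

  \begin{lemma}\label{lem:pure}
    If $z\ge0$ and $|W\cap(X\cup Y)|\ge r-z$, then
    $\min\{|W\cap X|,|W\cap Y|\}\le\beta(z)$.
  \end{lemma}
  \begin{proof}
    Let $I=\{i: x_i\in W\}$ and $J=\{j: y_j\in W\}$. Each cell in $I\times J$
    has utility at least $2$, so by~\eqref{eq:excess} there are at most $g$
    such cells. Considering the cells $(i,i)$, we get $|I\cap J|\le g$. Hence
    at most $z+g$ vertices of $\Gamma$ lie outside $I\cup J$.

    An edge from $i\in I$ to $j\notin I$ either yields a cell
    $(i,j)\in I\times J$ or ends outside $I\cup J$. So there are at most
    $g+4(z+g)$ such edges, and Lemma~\ref{lem:expander} gives
    $\min\{|I|,r-|I|\}\le(4z+5g)/h$. The claim follows because
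    $|J|\le r-|I|+g$ and $h\le1$.
  \end{proof}

  \noindent\emph{A Sequence of Operations.}\quad
  Let $X^-=\{x_1,\dots,x_{r-t}\}$. For $i=0,\dots,r$, we define
  \[
    T_i=\begin{cases}
      X^-\cup\{y_1,\dots,y_i\} & \text{for \Add{} and \Remove,}\\
      X^-\cup\{y_1,\dots,y_i\}\cup\{d_{i+1},\dots,d_r\} & \text{for \Swap.}
    \end{cases}
  \]
  We get from $E(T_i)$ to $E(T_{i+1})$ by one \Add{} or \Swap{} operation, and
  from $E(T_{i+1})$ to $E(T_i)$ by one \Remove{} operation, respectively.

  Call a committee $W$ a \emph{row committee} if $|W\setminus X|\le\delta$,
  and a \emph{column committee} if $|W\setminus Y|\le\delta$. Since $X$ and
  $Y$ are disjoint, a row committee and a column committee share at most
  $2\delta$ members. As $k>2\delta$, no committee is of both kinds. Let $W$
  win in $E(T_i)$. We make three observations.
  \begin{enumerate}
  \item $W$ is a row committee or a column committee. Indeed,
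    Lemma~\ref{lem:many} gives $|W\cap(X\cup Y)|\ge r-(t+2g)$. By
    Lemma~\ref{lem:pure}, one of $X$ and $Y$ contains at least
    $r-(t+2g)-\beta(t+2g)=k-\delta$ members of $W$.
  \item If $i=0$, then $W$ is a row committee. Here $T_0\cap Y=\emptyset$, so
    Lemma~\ref{lem:many} gives $|W\cap X|\ge r-(t+2g)\ge k-\delta$.
  \item If $i=r$, then $W$ is a column committee. Here Lemma~\ref{lem:many}
    gives $|W\cap(X^-\cup Y)|\ge r-2g$, so
    $|W\cap Y|\ge t-2g\ge15g/h>\beta(2g)$. By Lemma~\ref{lem:pure}, we have
    $|W\cap X|\le\beta(2g)$, and so $|W\cap Y|\ge r-2g-\beta(2g)\ge k-\delta$.
  \end{enumerate}
  Suppose that the level of $\R$ is less than $k-2\delta$. Then we can choose
  winning committees for $E(T_0),\dots,E(T_r)$ so that consecutive ones share
  more than $2\delta$ members (for \Remove, we choose them in the reverse
  order). By the first observation, they are all of the same kind, which
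  contradicts the other two. So the level is at least
  $k-2\delta\ge k-\gamma_0f$.
\end{proof}

The proof uses a fixed sequence of elections, with polynomially many
candidates. So the bound also applies to procedures that remember the history
of corrections, or even know the future ones.

\subsection{Rules That Extend NoDebt: The Need for Many Voters}

We say that $\R$ \emph{extends} NoDebt if each committee that wins under
NoDebt also wins under $\R$. For such rules, level $1$ cannot be guaranteed
with significantly fewer than $k^2$ voters.

\begin{theorem}\label{thm:threshold}
  Let $\R$ be a JR rule that extends NoDebt, let $k$ be even, and let $n=qk$
  for an integer $q\ge3$. Then the \Remove-level of $\R$ for $(n,k)$ is
  greater than
  \[
    \min\Bigl\{\frac{q-1}{2},\ \sqrt{\frac{k}{8q}}\Bigr\}.
  \]
  In particular, it is greater than $1$ if $n\le k^2/8$, and it is
  $\Omega(k^{1/3})$ if $q=\lceil k^{1/3}\rceil$.
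\end{theorem}
\begin{proof}
  We adapt an election of Dong et al.~\cite[Theorem~3.1]{dfps}. Let $s=k/2$.
  There are $sq$ \emph{key} voters and $sq$ \emph{pool} voters. The key voters
  form $s$ groups of size $q$, and candidate $c_i$ is approved by the $i$-th
  group. For each key voter and each set of $q-1$ pool voters, there is a
  \emph{mixed} candidate approved by exactly these $q$ voters. There are also
  $s$ candidates that nobody approves. Together with $c_1,\dots,c_s$, they
  form a committee $W_0$. It wins under NoDebt, as buying $c_1,\dots,c_s$
  gives a closed ledger.

  We remove one approval from each of $c_1,\dots,c_s$ in turn, and then we
  remove all their other approvals, one by one. Let $L$ be the \Remove-level
  of $\R$. We obtain winning committees $W_0,W_1,\dots$ with
  $|W_{j+1}\setminus W_j|\le L$. Let $z_j$ be the number of mixed candidates
  in $W_j$, so $z_0=0$ and $z_{j+1}\le z_j+L$.

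  By JR, each $W_j$ either represents all the key voters, or leaves at most
  $q-2$ pool voters unrepresented. In the last election the former is
  impossible, since $sq>k$. Let $j\ge1$ be the first index for which the
  latter holds. Then $z_j(q-1)\ge sq-(q-2)$, so
  \begin{equation}\label{eq:late}
    z_j>s+\frac{s}{q-1}-1 .
  \end{equation}
  In particular, $z_j\ge s$, and hence $L\ge1$ and $j\ge s/L$.

  After $j-1$ removals, $x=\min\{j-1,s\}\ge s/L-1$ of the candidates $c_i$
  have at most $q-1$ supporters. The committee $W_{j-1}$ represents all the
  key voters and includes at most $k-z_{j-1}$ of the candidates $c_i$. Thus
  $sq\le z_{j-1}+(k-z_{j-1})(q-1)+(s-x)$, which is equivalent to
  \begin{equation}\label{eq:early}
    z_{j-1}\le s+\frac{s-x}{q-2}.
  \end{equation}
  From \eqref{eq:late}, \eqref{eq:early}, and $z_j-z_{j-1}\le L$, we get
  \[
    (L+1)(q-2)>x-\frac{s}{q-1}\ge\frac sL-1-\frac{s}{q-1}.
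  \]
  If $L\le(q-1)/2$, then the right-hand side is at least $\frac{k}{4L}-1$.
  Since $(L+1)(q-2)+1\le2Lq$, it follows that $8qL^2>k$.
\end{proof}

\section{Conclusion and Further Work}

We asked how robust a proportional rule can be. For $n>k^2$ and with ties
allowed, we have an answer that is tight up to an additive constant, and that
is the same for JR and PJR+: the best level is $1$ without Pareto efficiency,
and $k-O(1)$ with it. For smaller electorates, we obtained a PJR+ rule with
level at most $2\sqrt k+1$.

We leave two questions open. First, is there a JR rule whose levels for all
three operations are bounded by a constant, for every $n$? By
Theorem~\ref{thm:threshold}, it would have to reject some committees that
NoDebt accepts. Second, can a rule that satisfies extended justified
representation~\cite{aziz} have level $o(k)$, at least in large electorates?

\end{document}
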